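# Matching on a Learned Balancing Score: Minimax Rates and the Price of Not Using Outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A common way to match in high dimensions is to learn a low-dimensional balancing score from the treatments, leaving the outcomes unseen. We determine how accurate any such design can be. Suppose that the covariates are Gaussian, the propensity score is a $\beta$-smooth function of $k\le4\beta$ unknown linear combinations of them, and the control outcome regression is $\alpha$-smooth. In every fixed dimension $D\ge k+2\beta$, the minimax error over all outcome-blind matching and weighting estimators is $n^{-1/2}+n^{-2(\alpha+\beta)/(4\beta+k)}$, up to logarithms. The parametric rate is thus available exactly when $k\le4\alpha$, however large $\beta$ is. The rate is attained because a balancing score can be learned polynomially faster than the propensity score. We also show that coarse scores are suboptimal, that using outcomes can be strictly faster, and that a matching guarantee persists for arbitrary covariates and deep representations.

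## 1 INTRODUCTION

An observational study is usually designed before it is analysed. A hospital evaluating a drug might first decide from baseline records which untreated patients to compare with the treated ones, and only then collect outcomes. This order protects the study from selective analysis and lets one comparison group serve many outcomes (Rubin, 2008). Matching is the standard tool for it, but close matches become scarce as covariates are added.

Clivio et al. (2022) proposed *neural score matching* as a remedy. They fit a neural network to the treatments and match on its narrow, linear first layer. If the network equals the true propensity score, this layer is a balancing score lying between the covariates and the propensity score. They leave open how to control the error of a layer that is learned, how coarse it should be, and whether it improves on the propensity score. Behind these lies a more basic question: how much confounding can be removed without using outcomes?

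We answer this question in their setting of a linear score and Gaussian covariates. Our contributions are the following.

(a) We find the minimax rate over all outcome-blind estimators, and attain it by learning one $k$-dimensional linear score and adjusting for it.

(b) We prove that the score must be fine. When $k>2\alpha$, any stratification at the resolution suited to estimating the propensity score loses a power of $n$.

(c) We prove that leaving outcomes unseen can itself cost a power of $n$, even for a single index in fixed dimension.

(d) We give a finite-sample guarantee for matching on a learned hidden layer, with no assumption on the covariate distribution.

## 2 OUTCOME-BLIND MATCHING IN CAUSAL INFERENCE

### 2.1 Problem Setup

We observe $n\ge3$ independent copies of $(X,T,Y)$, where $T\in\{0,1\}$ and $Y=Y(T)$. The potential outcomes lie in $[-1,1]$ and are independent of $T$ given $X$. Write $e(x)=P(T=1\mid X=x)$ and $f(x)=\mathbb E[Y(0)\mid X=x]$. The target is the average treatment effect on the treated,
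$$\mathrm{ATT}=\frac{\mathbb E[TY]-\theta}{P(T=1)},\qquad \theta=\mathbb E[e(X)f(X)].$$

For $a>0$ and $s=\lceil a\rceil-1$, let $\|u\|_{C^a}$ be the smallest common bound on the derivatives of $u$ of orders $0,\dots,s$ and on the $(a-s)$-Hölder constant of the $s$-th derivative. Derivatives are measured in operator norm. We put $\|u\|_{C^0}=\sup|u|$, with no continuity required.

Let $\mathcal W$ be the set of $k\times D$ matrices with orthonormal rows. Fix $\alpha\ge0$, $\beta>0$, $A\ge1$ and $0<\eta\le1/4$. The model $\mathcal P$ is defined by three assumptions:

- **Covariates:** $X$ follows the standard Gaussian law $\gamma$ on $\mathbb R^D$.
- **Linear balancing score:** $e(x)=g(W_*x)$ for an unknown $W_*\in\mathcal W$ and an unknown *head* $g$ with $\|g\|_{C^\beta}\le A$ and $\eta\le g\le1-\eta$.
- **Outcomes:** $\|f\|_{C^\alpha}\le A$.

The function $f$ may depend on all $D$ covariates. The cases $\alpha=0$ and $\alpha=1$ are the bounded and Lipschitz classes behind total variation and Wasserstein imbalance.

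Constants $c,C>0$ depend only on $(\alpha,\beta,k,\eta,A)$, and not on $D$. We write $x\lesssim y$ for $x\le C(\log n)^Cy$. For functions, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\gamma)$.

### 2.2 Key Concepts

**Definition 1.** An estimator is *outcome-blind* if it has the form $\sum_i a_iY_i$, where the real weights $a_i$ depend only on $(X_j,T_j)_{j\le n}$ and on independent randomness.

This covers matching on any score learned from the treatments, inverse probability weighting and balancing weights. It also covers doubly robust estimators whose outcome regression is a linear smoother tuned without outcomes. The weights may be negative and need not be normalised. We study
$$R_n=\inf_{\hat\tau\text{ outcome-blind}}\ \sup_{P\in\mathcal P}\ \big(\mathbb E(\hat\tau-\mathrm{ATT})^2\big)^{1/2}.$$

For a function $b$ of the covariates, put $e_b=\mathbb E[T\mid b(X)]$ and $\mu_b=\mathbb E[Y\mid T=0,b(X)]$. Then $b$ is a balancing score exactly when $e_b=e$ (Rosenbaum and Rubin, 1983). We call $\|e-e_b\|$ the *balancing error*. It controls the total variation error terms in Proposition 7 of Clivio et al. (2022), which equal $\mathbb E|e-e_b|/P(T=t)$.

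Exact matching on $b$ estimates $\theta(b)=\mathbb E[e_b\mu_b]$. Since $\mu_b=\mathbb E[(1-e)f\mid b]/(1-e_b)$, its *confounding bias* is
$$\mathrm{Bias}(b)=\theta-\theta(b)=\mathbb E\left[\frac{(e-e_b)f}{1-e_b}\right].\tag{1}$$

## 3 RELATED WORK

Nearest neighbour matching on $d$ continuous variables typically has bias of order $n^{-2/d}$ (Abadie and Imbens, 2006). Jin (2026) shows that optimal pair matching has negligible bias for $d\le3$ and can fail from $d=4$. Luo and Zhu (2017) match after sufficient dimension reduction, treating the reduction as known in their asymptotics. Clivio, Feller and Holmes (2024) learn representations without outcomes and bound the confounding bias by a balancing score error. Identity (1) is a form of their bias formula; see also D'Amour and Franks (2021). These works do not determine the optimal rate for a learned score.

Without a low-dimensional score, root-$n$ estimation requires $\alpha+\beta\ge D/2$ (Robins et al., 2009). Higher-order influence functions reach the parametric rate above this threshold (Robins et al., 2008; Liu et al., 2017). Wang and Shah (2024) and Gu et al. (2026) obtain it from one well-structured nuisance model, but their estimators depend nonlinearly on the outcomes. That linear estimators can be rate-suboptimal is classical in function estimation (Donoho and Johnstone, 1998). To our knowledge, the rate found here and the threshold $k=4\alpha$ for a learned score are new.

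Several of our tools are borrowed. The rate $n^{-2\beta/(4\beta+k)}$ is Ingster's rate for detecting a smooth signal, and our priors and second-moment calculation build on that theory (Ingster and Suslina, 2003). We select the score by a median-of-means tournament (Lugosi and Mendelson, 2020). The weights for $\beta>1$ adapt the series expansion behind higher-order influence functions. The pairwise comparison in Proposition 6 follows the idea of Goldenshluger and Lepski (2009), and Proposition 7 uses a difference-based variance estimate in the spirit of Rice (1984).

## 4 MINIMAX SCORE MATCHING

We state the main result first, then describe the procedure that attains it and compare it with the alternatives.

### 4.1 The Minimax Rate

**Theorem 1.** *Let $\beta\ge k/4$, $k+2\beta\le D\le n$, and*
$$\kappa=\min\left\{\frac12,\ \frac{2(\alpha+\beta)}{4\beta+k}\right\}.$$
*Then*
$$n^{-\kappa}+\sqrt{D/n}\ \lesssim\ R_n\ \lesssim\ (D/n)^{\kappa}.$$
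*Up to logarithms, $R_n$ is therefore $n^{-\kappa}$ for fixed $D$, and is $\sqrt{D/n}$ over the whole range of $D$ when $k\le4\alpha$. If $\beta\le1$, the upper bound is attained by coarsened exact matching on a learned $k$-dimensional linear score.*

*Proof:* This follows from Propositions 2–4; see Appendix A.3. □

The lower bound holds in every dimension, in the following form.

**Proposition 2.** *Let $\beta\ge k/4$ and $k\le D\le n$. Then $R_n\gtrsim\sqrt{D/n}$, and*
$$R_n\ge c\,n^{-2(\alpha+\beta)/\min\{4\beta+k,\ 2\alpha+2\beta+D\}}.$$

*Proof:* See Appendix A.1. □

The proof hides in $e$ an oscillation that is too weak to detect and whose direction is unknown. This oscillation is still correlated with the realised treatments. Weights that contrast the two groups inherit the correlation, and correcting for every possible direction costs too much variance.

**Corollary 2.1.** *Let $\alpha<k/4\le\beta$ and fix $D\geq k$. If $R_n\lesssim n^{-1/2}$, then $\alpha+\beta\ge D/2$.*

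*Proof:* Otherwise the exponent in Proposition 2 is below $1/2$. □

For such outcomes, the existence of an unknown linear balancing score does not relax the classical smoothness requirement at all.

### 4.2 Learning The Score And Matching On It

The procedure has two stages, each using half of the sample. The first looks for a projection along which nearby units tend to share their treatment, at all bandwidths simultaneously.

Let $\mathcal N$ be an $n^{-2}$-net of $\mathcal W$ in operator norm, with $\log|\mathcal N|\le CD\log n$. Choose $\rho=C\sqrt{\log n}\geq1$ so that a standard Gaussian vector of dimension at most $2k$ has norm above $\rho$ with probability at most $n^{-2}$. Let $m_t(z,\cdot)$ be the Mehler kernel, that is, the density of $N(\exp(-t)z,(1-\exp(-2t))I_k)$ with respect to the standard Gaussian law. Let $\mathcal T=\{2^{-j}:0\le j\le\lceil2\log_2n\rceil\}$.

Split the first half of the sample into $B=\lceil CD\log n\rceil$ blocks of size $n'=\lfloor n/(2B)\rfloor$. On each block, compute
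$$H_t(W)=\frac1{n'(n'-1)}\sum_{i\ne j}T_iT_j\,m_t(WX_i,WX_j)\,\mathbf 1\{|WX_i|,|WX_j|\le\rho\}.$$
Let $\Delta_t(W,W')$ be the median over blocks of $H_t(W')-H_t(W)$. The learned score is $x\mapsto\hat Wx$, where
$$\hat W\in\arg\min_{W\in\mathcal N}\ \max_{t\in\mathcal T,\ W'\in\mathcal N}\ t^{k/4}\Delta_t(W,W').$$
If $n'<2$, take any $\hat W$. The rule does not depend on $\alpha$ or $\beta$. From now on we identify a matrix with the score it defines.

**Proposition 3.** *Let $\beta\ge k/4$. Under every $P\in\mathcal P$, with probability at least $1-1/n$,*
$$\|e-e_{\hat W}\|\lesssim(D/n)^{2\beta/(4\beta+k)}\qquad\text{and}\qquad\sup_{\|f\|_{C^\alpha}\le A}|\mathrm{Bias}(\hat W)|\lesssim(D/n)^\kappa.$$

*Proof:* See Appendix A.2. □

The propensity score cannot be estimated faster than $n^{-\beta/(2\beta+k)}$, even when $W_*$ is known (Stone, 1982). In the worst case, then, the balancing error of a well-chosen layer is polynomially smaller than the error of any network output. No identifiability of $W_*$ is assumed.

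The second stage adjusts for a given score.

**Proposition 4.** *Let $W$ be a fixed matrix with $k'\le2k$ orthonormal rows, and let $a=\min(\alpha,\beta)$. There is an outcome-blind $\hat\theta_W$ such that, under every $P\in\mathcal P$,*
$$\big(\mathbb E(\hat\theta_W-\theta(W))^2\big)^{1/2}\lesssim n^{-1/2}+n^{-(a+\beta)/k'}.$$
*If $\beta\le1$, it matches treated units to the controls in the same cell of a partition of the score space.*

*Proof:* See Appendix A.3. □

### 4.3 Choosing The Degree Of Coarseness

The number of strata is a natural measure of how coarse a score is.

**Proposition 5.** *Let $\hat b$ be any score with at most $J$ values that is learned from $(X_i,T_i)_{i\le n}$. Then*
$$\sup_{P\in\mathcal P}\mathbb E\,\mathrm{Bias}(\hat b)\ \ge\ c\big(J+n^{k/(2\beta+k)}\big)^{-(\alpha+\beta)/k}.$$

*Proof:* See Appendix A.4. □

A rate-optimal partition estimator of $e$ uses about $n^{k/(2\beta+k)}$ cells. Cutting *any* estimated propensity score into at most this many classes leaves a worst-case bias of at least $c\,n^{-(\alpha+\beta)/(2\beta+k)}$. For fixed $D$, this is polynomially worse than Theorem 1 whenever $k>2\alpha$. If $k\ge4\alpha$, a bias of the optimal order requires at least $n^{2k/(4\beta+k)}$ strata, up to logarithms. This makes precise the preference of Clivio et al. (2022) for scores finer than the propensity score.

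### 4.4 The Price Of Not Using Outcomes

**Proposition 6.** *Fix $D$ and suppose $\min(\alpha,\beta)+\beta\ge k$. There is an estimator of the ATT, which selects its score using outcomes, whose root mean squared error is $\lesssim n^{-1/2}$ uniformly over $\mathcal P$. Here constants may depend on $D$.*

*Proof:* See Appendix A.5. □

Hence, for $\alpha<k/4$ and $\beta\ge k$, the slow rate in Theorem 1 is caused by outcome-blindness.

### 4.5 Bounds For Arbitrary Covariates And Deep Scores

We now drop the model $\mathcal P$. Fix arbitrary covariates $x_i$ and potential outcomes in $[-1,1]$. Let the $T_i$ be independent, with means $e_i\in[\eta,1-\eta]$. The target is the SATT, the average of $Y_i(1)-Y_i(0)$ over the $N_t$ treated units.

Let $\mathcal S$ be a family of partitions of the units, built from the covariates, whose strata all have size at least $m_0=\lceil\eta^{-1}\log n\rceil$. Put $p=\log(n|\mathcal S|)$. Write $n_1(s)$ and $n_0(s)$ for the treated and control counts in stratum $s$. For a large universal constant $C_0$, select
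$$\hat S\in\arg\min_{S\in\mathcal S}\left\{\sum_{s\in S}\frac{n_1(s)n_0(s)}{|s|-1}+C_0\sqrt{|S|p}\right\}.$$
Let $\hat\tau$ be the average, over treated units, of the outcome minus the control mean in the same stratum of $\hat S$. Empty averages are zero. No sample splitting is used.

**Proposition 7.** *Let $V(S)=\sum_{s\in S}\sum_{i\in s}(e_i-\bar e_s)^2$, where $\bar e_s$ is the stratum mean. With $C$ depending only on $\eta$,*
$$\mathbb E(\hat\tau-\mathrm{SATT})^2\le\frac Cn\min_{S\in\mathcal S}\left\{V(S)+\sqrt{|S|p}+p\right\}.$$

*Proof:* See Appendix A.6. □

Fitting a propensity score on $|S|$ strata costs $|S|/n$ in squared error. Selecting the strata and matching costs only $(\sqrt{|S|p}+p)/n$.

**Corollary 7.1.** *Let $\mathcal B$ be a finite family of maps into $[0,1]^k$, let $p=\log(n^2|\mathcal B|)$, and let $n\ge m_0$. There is a family $\mathcal S$, built from $\mathcal B$ and the covariates, with the following property. If $\beta\le1$ and $n^{-1}\sum_i(e_i-g(b(x_i)))^2\le\epsilon^2$ for some $b\in\mathcal B$ and $\|g\|_{C^\beta}\le A$, then*
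$$\big(\mathbb E(\hat\tau-\mathrm{SATT})^2\big)^{1/2}\le C\left\{\epsilon+\Big(\frac{\sqrt p}{n}\Big)^{\frac{2\beta}{4\beta+k}}+\sqrt{\frac pn}+\Big(\frac{\log n}n\Big)^{\beta/k}\right\}.$$

*Proof:* See Appendix A.6. □

For instance, $\mathcal B$ may consist of hidden layers of networks with weights stored to finite precision. Up to a logarithmic term, $p$ is then at most the number of bits describing the layers up to the score. The later layers are never fitted.

## 5 EXAMPLES

Table 1 specialises the results to Lipschitz heads, such as ReLU networks with a bounded Lipschitz constant. In every column, the minimax rate is attained by matching.

**Table 1:** Exponents of $1/n$ in the error, capped at $1/2$, for $\beta=1$ and fixed $D\ge k+2$.

| Outcomes | Design | $k=1$ | $k=2$ | $k=3$ | $k=4$ |
|---|---|---|---|---|---|
| Bounded | At most $n^{k/(2+k)}$ strata (at best) | 1/3 | 1/4 | 1/5 | 1/6 |
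| Bounded | Learned score (minimax) | **2/5** | **1/3** | **2/7** | **1/4** |
| Bounded | Known score (attainable) | 1/2 | 1/2 | 1/3 | 1/4 |
| Lipschitz | At most $n^{k/(2+k)}$ strata (at best) | 1/2 | 1/2 | 2/5 | 1/3 |
| Lipschitz | Learned score (minimax) | **1/2** | **1/2** | **1/2** | **1/2** |

With a single index and bounded outcomes, coarse subclassification has bias at least of order $n^{-1/3}$. The best outcome-blind design has error $n^{-2/5}$, and outcomes allow $n^{-1/2}$, both up to logarithms.

## 6 DISCUSSION AND CONCLUSION

In the model studied here, learning a multivariate balancing score and then adjusting for it is an optimal design. Its accuracy is set by the difficulty of detecting dependence between treatment and covariates, which is easier than estimating that dependence.

The results have four limitations. 1) We do not determine logarithmic factors, the exact dependence on a growing $D$ when $k>4\alpha$, or the minimax rate when $\beta<k/4$ or $D<k+2\beta$. 2) The gain from outcome smoothness is proved for a known Gaussian covariate law; Section 4.5 removes this assumption only for the bounded-outcome rate. 3) Both selection rules search exhaustively, and we make no claim about gradient training. 4) The lower bounds are worst-case statements driven by weak treatment signals. Faster rates may hold when every direction of $W_*$ is strongly identified.

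Efficient algorithms for the two selection criteria, and confidence intervals when $k<4\alpha$, are natural next steps.

# Appendices

## A PROOFS OF THEORETICAL RESULTS

### A.1 Lower Bounds For Outcome-Blind Estimators

**Lemma 1.** *Let $h$ be a random function on $\mathbb R^D$ such that $|h|\le1$, $h$ and $-h$ have the same law, and $\mathbb Eh(x)^2=v$ for every $x$. Let $\delta,\epsilon\in(0,1]$ be such that $e=(1+\delta h)/2$ and $f=\epsilon h$ always satisfy the assumptions of $\mathcal P$. For an independent copy $h'$, put $Z=\langle h,h'\rangle$ and $M=\mathbb E[Z^2\exp(n\delta^2|Z|)]$. Then $R_n\ge n^{-1/2}$ and*
$$R_n\ge\frac v2\min\left\{\delta\epsilon,\ \frac1{n\sqrt{(1+n\delta^4)M}}\right\}.$$

*Proof:* Fix weights $a$ with worst-case error $R$. Both bounds are at most one, so we may assume $R\le1$. Put $S_i=2T_i-1$. Let $\mathbb E_0$ and $\mathbb E_h$ denote expectation under $e=1/2$ and under $e=(1+\delta h)/2$. The joint law of the weights, covariates and treatments does not depend on the outcome model. We use three such models.

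- If $Y(0)=Y(1)$ is an independent random sign, the ATT is $0$. Hence $\mathbb E_0|a|^2\le R^2$.
- If $Y(t)=2t-1$, the ATT is $2$. Hence $\mathbb E_h\sum_ia_iS_i\ge2-R\ge1$, and the same holds under $\mathbb E_0$.
- If $Y(0)=Y(1)=\epsilon h(X)$, the ATT is $0$. Hence $\mathbb E_h\sum_ia_ih(X_i)\le R/\epsilon$.

The first two facts give $1\le\sqrt nR$. Next, with $\pi$ the law of $h$, define
$$N_i=\int\big(h(X_i)-\delta vS_i\big)\prod_{j=1}^n\big(1+\delta S_jh(X_j)\big)\,d\pi(h).$$
The product is the likelihood ratio of the treatments. Averaging the last two facts over $h$ and applying Cauchy–Schwarz gives
$$\delta v-R/\epsilon\ \le\ -\mathbb E_0\sum_ia_iN_i\ \le\ R\,(n\,\mathbb E_0N_1^2)^{1/2}.\tag{S1}$$

For a sign $S$,
$$(h-\delta vS)(1+\delta Sh)=(1-\delta^2v)h+\delta S(h^2-v).$$
Under $\mathbb E_0$ the $S_j$ are fair signs independent of the covariates. Writing $N_1^2$ as an integral over $(h,h')$ therefore yields
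$$\mathbb E_0N_1^2=\mathbb E\Big[\big\{(1-\delta^2v)^2Z+\delta^2Z_2\big\}(1+\delta^2Z)^{n-1}\Big],\qquad Z_2=\langle h^2-v,\,h'^2-v\rangle.$$
Here $|Z_2|\le1$, $\mathbb EZ_2=0$, and $(Z,Z_2)$ has the same law as $(-Z,Z_2)$. When the power is expanded, only the terms with a positive even power of $Z$ survive. With $t=n\delta^2$, this gives
$$\mathbb E_0N_1^2\le\mathbb E[Z\sinh(tZ)]+\delta^2\,\mathbb E[\cosh(tZ)-1]\le(t+\delta^2t^2)M.$$
So (S1) implies $v\le R/(\delta\epsilon)+Rn\sqrt{(1+n\delta^4)M}$. One of these two terms is at least $v/2$. □

**Proof of Proposition 2.** We apply Lemma 1 to two priors.

*First prior.* Let $d=\min(D,\lceil k+2\beta\rceil)$. The prior uses only the first $d$ covariates, so we take $x\in\mathbb R^d$. Apply the Laplacian $d$ times to a nonzero smooth function with compact support in $(0,1)^k$, and rescale. This gives $\psi\ne0$ with $|\psi|\le1$ and $|\hat\psi(\omega)|\le C\min(|\omega|^{2d},1)$. Put
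$$L=n^{2/\min\{4\beta+k,\,2\alpha+2\beta+d\}},\qquad h=\sum_{j\in\mathbb Z^k}\xi_j\psi_j,\qquad\psi_j(x)=\psi(LWx-j-U).$$
Here the $\xi_j$ are fair signs, $U$ is uniform on $[0,1]^k$, and $W$ is a Haar-distributed $k\times d$ matrix with orthonormal rows, all independent.

The $\psi_j$ have disjoint supports, so $|h|\le1$. Averaging over $U$ gives $\mathbb Eh(x)^2=v=\int\psi^2$. As a function of $Wx$, $h$ has $C^a$ norm at most $CL^a$ for $a\in\{\alpha,\beta\}$. Thus $\delta=c_1L^{-\beta}$ and $\epsilon=c_1L^{-\alpha}$ are admissible for a small $c_1\le1/4$. Since $L\ge n^{2/(4\beta+k)}$ and $4\beta\ge k$,
$$t=n\delta^2\le L^{k/2}/4,\qquad n\delta^4\le1.$$

Condition on $(W,U,W',U')$. Then $Z=\sum_{j,l}\xi_j\xi'_l\langle\psi_j,\psi'_l\rangle$, and the series converges absolutely. The $\psi_j$ are orthogonal with $\|\psi_j\|^2\le L^{-k}$. By Bessel's inequality, the conditional variance of $Z$ satisfies
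$$\sigma^2=\sum_{j,l}\langle\psi_j,\psi'_l\rangle^2\le L^{-k}\sum_l\|\psi'_l\|^2\le L^{-k}.$$
Bonami's inequality states that, for $q\ge2$, the $L^q$ norm of a quadratic polynomial in fair signs is at most $q-1$ times its $L^2$ norm (O'Donnell, 2014, Chapter 9). As $t\sigma\le1/4$, the conditional mean of $Z^2\exp(t|Z|)$ is at most
$$\sigma^2\sum_{j\ge0}\frac{(t\sigma)^j(j+1)^{j+2}}{j!}\le C\sigma^2.$$
Hence $M\le C\,\mathbb EZ^2$.

To bound $\mathbb EZ^2$, draw $\omega\in\mathbb R^k$ with density proportional to $|\hat\psi|^2$, independently of $W$, and put $\zeta=W^\top\omega$. By Plancherel's identity,
$$\mathbb E\,h(x)h(x')=\mathbb E\int\psi\big(y+LW(x-x')\big)\psi(y)\,dy=v\,\mathbb E\exp\big(iL\zeta\cdot(x-x')\big).$$
Squaring and integrating over independent Gaussian $x,x'$ gives
$$\mathbb EZ^2=v^2\,\mathbb E\exp(-L^2|\zeta-\zeta'|^2),$$
where $\zeta'$ is an independent copy. The vector $\zeta$ is rotation invariant and $|\zeta|=|\omega|$. Its density at radius $s$ is thus at most $Cs^{k-d}\min(s^{4d},1)\le C$. It follows that $\mathbb EZ^2\le CL^{-d}$.

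Lemma 1 now gives $R_n\ge c\min\{L^{-\alpha-\beta},L^{d/2}/n\}$. By the choice of $L$, the minimum is $L^{-\alpha-\beta}$. Replacing $d$ by $D$ in the definition of $L$ does not change $L$, which proves the displayed bound.

*Second prior.* If $D<64\log n$, then $R_n\ge n^{-1/2}$ already gives $R_n\gtrsim\sqrt{D/n}$. Otherwise take
$$h(x)=\cos(Lw\cdot x+U),\qquad L=2\sqrt{\log n},$$
with $w$ uniform on the unit sphere of $\mathbb R^D$ and $U$ uniform on $[0,2\pi]$. Then $v=1/2$. The choices $\delta=c_1L^{-\beta}\sqrt{D/n}$ and $\epsilon=c_1L^{-\alpha}$ are admissible, and $n\delta^2\le D/16$.

A Gaussian integral gives $|Z|\le\exp(-L^2(1-|w\cdot w'|))$. So $|Z|\le n^{-2}$ unless $|w\cdot w'|>1/2$, which has probability at most $2\exp(-D/8)$. Therefore
$$M\le3n^{-4}+2\exp(-D/16)\le5n^{-4}.$$
Lemma 1 yields $R_n\ge c\,\delta\epsilon\gtrsim\sqrt{D/n}$. □

### A.2 Learning The Score

Let $G$ be a standard Gaussian vector, and define
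$$U_tu(x)=\mathbb E\,u\big(\exp(-t)x+\sqrt{1-\exp(-2t)}\,G\big),\qquad P_Wu(x)=\mathbb E\,u\big(W^\top Wx+(I-W^\top W)G\big).$$
The operator $U_t$ multiplies the Hermite component of degree $\ell$ by $\exp(-t\ell)$. The operator $P_W$ is conditional expectation given $WX$, and it does not increase any $C^a$ norm. Both are diagonal in a Hermite basis adapted to $W$, so they commute. Moreover $U_tP_Wu(x)=\mathbb E[m_t(Wx,WX)u(X)]$.

**Lemma 2.** *Let $u$ be a function of at most $2k$ variables, and let $u_{>m}$ be its part of Hermite degree above $m\ge1$. Then $\|u_{>m}\|\le C_{a,k}\|u\|_{C^a}m^{-a/2}$.*

*Proof:* The case $a=0$ is immediate. For $0<a\le1$, let $X,X'$ be standard Gaussian vectors with correlation $\exp(-1/m)$. Then
$$(1-\exp(-1))\|u_{>m}\|^2\le\langle u,(I-U_{1/m})u\rangle=\tfrac12\mathbb E(u(X)-u(X'))^2\le C\|u\|_{C^a}^2m^{-a}.$$
For $a>1$, the case $m=1$ is trivial. For $m\ge2$, use induction and $m\|u_{>m}\|^2\le\sum_i\|(\partial_iu)_{>m-1}\|^2$. □

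**Proof of Proposition 3.** The claim is trivial if $n'<2$. Otherwise put $\lambda=C\rho^{k/2}/n'$ with $C$ large, so that $1/n\le\lambda\lesssim D/n$. We may also assume $\lambda\le1$. Define
$$u_W=e-P_We,\qquad d_t(W)^2=\langle u_W,U_tu_W\rangle=\langle e,U_te\rangle-\langle e,U_tP_We\rangle.$$
Let $W_0\in\mathcal N$ be closest to $W_*$. Since $\beta\ge1/4$,
$$d_t(W_0)\le\|u_{W_0}\|\le\|g(W_*\cdot)-g(W_0\cdot)\|\le Cn^{-2\min(\beta,1)}\le Cn^{-1/2}.\tag{S2}$$

*Step 1: one block.* Let $\chi=\mathbf 1\{|Wx|\le\rho\}$, so that $\|1-\chi\|\le1/n$. Given one observation $(X,T)$, the kernel of the U-statistic $H_t(W)$ has conditional mean $T\chi(X)\,U_tP_W(\chi e)(X)$. This is within $2/n$ in $L^2$ of $T\,U_tP_We(X)$.

By symmetry and the semigroup property, $\int m_t(z,z')^2d\gamma(z')=m_{2t}(z,z)$. The second moment of the kernel is therefore at most
$$\int_{|z|\le\rho}m_{2t}(z,z)\,d\gamma(z)\le C\rho^k(1-\exp(-4t))^{-k/2}\le C\rho^kt^{-k/2}.$$

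Write $d=d_t(W)$ and $d'=d_t(W')$. Since $U_t^2\preceq U_t$, we have $\|U_t(P_{W'}-P_W)e\|\le d+d'$. So $H_t(W')-H_t(W)$ has mean within $4/n$ of $d^2-d'^2$. By Hoeffding's variance formula, its variance is at most
$$4(d+d'+4/n)^2/n'+C\rho^kt^{-k/2}/n'^2.$$
By Chebyshev's inequality and $4d/\sqrt{n'}\le d^2/2+8/n'$, with probability at least $3/4$,
$$\big|H_t(W')-H_t(W)-(d^2-d'^2)\big|\le\tfrac12(d^2+d'^2)+\lambda t^{-k/4}.\tag{S3}$$

*Step 2: the tournament.* The median $\Delta_t(W,W')$ violates the bound (S3) with probability at most $\exp(-B/8)$. By a union bound, it satisfies it for all $(t,W,W')$ with probability at least $1-1/n$. We work on this event.

By (S2) and (S3), the selection criterion at $W_0$ is at most $C\lambda$. The same therefore holds at $\hat W$. Applying (S3) to the pair $(\hat W,W_0)$ gives
$$\tfrac12d_t(\hat W)^2\le\Delta_t(\hat W,W_0)+\tfrac32d_t(W_0)^2+\lambda t^{-k/4}\le C\lambda t^{-k/4}\qquad(t\in\mathcal T).\tag{S4}$$

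*Step 3: summing over scales.* Put $a=\min(\alpha,k/4)$, so that $a\le\beta$ and $\kappa=2(a+\beta)/(4\beta+k)$. By (1), $\mathrm{Bias}(\hat W)=\langle u,q\rangle$ with $u=u_{\hat W}$ and $q=f/(1-P_{\hat W}e)$. We have $\|u\|_{C^\beta}\le C$ and $\|q\|_{C^a}\le C$.

The function $u$ depends only on $(W_*x,\hat Wx)$. We may therefore replace $q$ by its conditional expectation given these variables, which does not increase its $C^a$ norm. Lemma 2 then applies to both functions.

Let $u^{(0)}$ collect the Hermite degrees $0$ and $1$. For $j\ge1$, let $u^{(j)}$ collect the degrees in $(2^{j-1},2^j]$. Define $q^{(j)}$ in the same way. Lemma 2 and (S4) with $t=2^{-j}$ give
$$\|q^{(j)}\|\le C2^{-ja/2},\qquad\|u^{(j)}\|\le C2^{-j\beta/2},\qquad\|u^{(j)}\|\le C\sqrt\lambda\,2^{jk/8}.$$
The last bound holds whenever $2^j\le n^2$. Use it for $2^j\le\lambda^{-4/(4\beta+k)}$, which is allowed because $4\beta+k\ge2$. Use the middle bound for larger $j$. Since $a\le k/4$, summing gives
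$$\|u\|\le C\lambda^{2\beta/(4\beta+k)},\qquad|\langle u,q\rangle|\le\sum_j\|u^{(j)}\|\,\|q^{(j)}\|\le C\lambda^\kappa\log n.\qquad\square$$

### A.3 Matching On A Fixed Score

**Proof of Proposition 4.** We may assume that $n$ is large. Let $Z=WX$, and regard $e_W$, $\mu_W$ and the odds $r=e_W/(1-e_W)$ as functions on $\mathbb R^{k'}$. By the properties of $P_W$, we have $\|r\|_{C^\beta}\le C$ and $\|\mu_W\|_{C^a}\le C$. For the measure $\nu=(1-e_W)\gamma$, we have $\theta(W)=\langle r,\mu_W\rangle_\nu$.

*Cells.* Put $m=(\log n)^2$. Consider the grid cubes $Q$ of side $1/\rho$ that meet the ball of radius $\rho$. There are at most $C\rho^{2k'}$ of them, and the Gaussian density varies by a bounded factor on each. Keep those with $n\gamma(Q)\ge m$, and cut each into $\lfloor(n\gamma(Q)/m)^{1/k'}\rfloor^{k'}$ equal cubes, called cells.

Every cell has mass at least $cm/n$. A cell inside $Q$ has side at most $2(m/(n\gamma(Q)))^{1/k'}$. The uncovered region has mass $\lesssim1/n$.

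Let $\mathcal V$ be the space of functions that are polynomials of degree less than $\beta$ on each cell and vanish elsewhere. Let $\bar r$ and $\bar\mu$ be the $L^2(\nu)$ projections of $r$ and $\mu_W$ onto $\mathcal V$, and put $\bar\theta=\langle\bar r,\mu_W\rangle_\nu$. Taylor's theorem and Cauchy–Schwarz on each cell give
$$|\theta(W)-\bar\theta|=|\langle r-\bar r,\mu_W-\bar\mu\rangle_\nu|\lesssim\frac1n+\sum_{Q\text{ kept}}\gamma(Q)\Big(\frac m{n\gamma(Q)}\Big)^{(a+\beta)/k'}\lesssim\frac1n+n^{-(a+\beta)/k'}.$$
It remains to estimate $\bar\theta$ with error $\lesssim n^{-1/2}$.

*The case $\beta\le1$.* Here $\bar\theta=\sum_sP(T=1,Z\in s)\mu_s$, where $s$ runs over cells and $\mu_s=\mathbb E[Y\mid T=0,Z\in s]$. Take the matching estimator
$$\hat\theta_W=n^{-1}\sum_sn_1(s)\bar Y_0(s),$$
where $\bar Y_0(s)$ is the control mean in $s$. Treated units without a match receive the imputed outcome zero.

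By Chernoff's bound, with probability at least $1-1/n$ every cell has $n_0(s)\ge\eta n\gamma(s)/2$ and $n_1(s)\le2n\gamma(s)$. Condition on cell labels and treatments satisfying these inequalities. Then $\hat\theta_W$ has mean $n^{-1}\sum_sn_1(s)\mu_s$ and variance at most $n^{-2}\sum_sn_1(s)^2/n_0(s)\le C/n$. Unconditionally, $n^{-1}\sum_sn_1(s)\mu_s$ is an average of bounded independent variables with mean $\bar\theta$. Since $|\hat\theta_W|\le1$, the mean squared error is at most $C/n$.

*General $\beta$.* Let $\Pi$ be the $L^2(\gamma)$ projection onto $\mathcal V$, with kernel $K$. Equivalence of norms for polynomials on a cube gives
$$\sup_s|w|^2\le\frac C{\gamma(s)}\int_sw^2\,d\gamma\qquad\text{for }w\in\mathcal V\text{ and every cell }s.\tag{S5}$$
In particular, $K(z,z)\le Cn/m$.

Define $Fw=\Pi(e_Ww)$ on $\mathcal V$. This operator is self-adjoint, acts on each cell separately, and has norm at most $1-\eta$. Let $w_0$ be the indicator of the union of the cells. The normal equations for $\bar r$ read $(I-F)\bar r=Fw_0$, so $\bar r=\sum_{j\ge1}F^jw_0$.

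Put $N=\lceil\eta^{-1}\log n\rceil$, and take disjoint folds $I_0,\dots,I_N$ of size $n''=\lfloor n/(N+1)\rfloor$. Define
$$w_j=\frac1{n''}\sum_{i\in I_j}T_i\,w_{j-1}(Z_i)K(\cdot,Z_i),\qquad\hat r=\sum_{j=1}^Nw_j,\qquad\hat\theta_W=\frac1{n''}\sum_{i\in I_0}(1-T_i)\hat r(Z_i)Y_i.$$
This estimator is outcome-blind. Given $I_1,\dots,I_{j-1}$, the function $w_j$ has mean $Fw_{j-1}$, and its expected squared norm is at most
$$\big\{(1-\eta)^2+Cn/(mn'')\big\}\|w_{j-1}\|^2\le\|w_{j-1}\|^2.$$
Thus $\mathbb E\|w_j\|^2\le1$ and $\mathbb E\|\hat r\|^2\le N^2$.

Put $\varphi=\Pi((1-e_W)\mu_W)$, so that $\bar\theta=\langle\varphi,\bar r\rangle$. Given $\hat r$, the estimator has mean $\langle\varphi,\hat r\rangle$ and variance at most $\|\hat r\|^2/n''$. Telescoping gives
$$\langle\varphi,w_j-F^jw_0\rangle=\sum_{l=1}^j\langle F^{j-l}\varphi,\ w_l-Fw_{l-1}\rangle.$$
The $l$-th term is the conditionally centred average over $I_l$ of $T_iw_{l-1}(Z_i)(F^{j-l}\varphi)(Z_i)$. Both $\Pi$ and $F$ are $L^2$ contractions on each cell, so (S5) gives $\sup|F^{j-l}\varphi|\le C$. Each term therefore has second moment at most $C/n''$. Finally, $\|\sum_{j>N}F^jw_0\|\le C/n$. The total root mean squared error is at most $CN^2/\sqrt{n''}\lesssim n^{-1/2}$. □

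**Proof of Theorem 1.** When $D\ge k+2\beta$, the minimum in Proposition 2 equals $4\beta+k$. This gives the lower bound.

For the upper bound, learn $\hat W$ on the first half of the sample. On the second half, compute $\hat\theta_{\hat W}$ and the averages $\overline{TY}$ and $\bar T$, and set
$$\hat\tau=\frac{\overline{TY}-\hat\theta_{\hat W}}{\max(\bar T,\eta/2)}.$$
This is outcome-blind. Since $P(T=1)\ge\eta$ and $|\mathrm{ATT}|\le2$,
$$|\hat\tau-\mathrm{ATT}|\le C\Big(|\overline{TY}-\mathbb E[TY]|+|\bar T-\mathbb ET|+|\hat\theta_{\hat W}-\theta(\hat W)|+|\mathrm{Bias}(\hat W)|\Big).$$
The first two terms are $O(n^{-1/2})$ in $L^2$. Proposition 4, applied conditionally on $\hat W$, bounds the third, and $4\beta\ge k$ implies $(\min(\alpha,\beta)+\beta)/k\ge\kappa$. The last term is always at most $2$, and Proposition 3 bounds it outside an event of probability $1/n$. □

### A.4 Coarse Scores

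**Proof of Proposition 5.** Take $\psi$ as in Appendix A.1 and an integer $L\ge1$. Put
$$\psi_j(x)=\psi(L(x_1,\dots,x_k)-j),\quad j\in\{0,\dots,L-1\}^k,\qquad h=\sum_j\xi_j\psi_j,$$
with independent fair signs $\xi_j$. The $\psi_j$ are orthogonal, and $c_2L^{-k}\le\|\psi_j\|^2\le L^{-k}$ for a constant $c_2>0$. Let $e=(1+\delta h)/2$ and $f=\epsilon h$, where $\delta=c_1L^{-\beta}$ and $\epsilon=c_1L^{-\alpha}$.

Write $\Pi_b$ for conditional expectation given $b(X)$. Since $h-\Pi_bh$ is orthogonal to every function of $b$, identity (1) gives
$$\mathrm{Bias}(b)=\frac{\delta\epsilon}2\,\mathbb E\frac{(h-\Pi_bh)^2}{1-e_b}\ge\frac{\delta\epsilon}2\big(c_2-\|\Pi_bh\|^2\big).$$

We can write $L^k\|\Pi_bh\|^2=\xi^\top M_b\,\xi$, where $0\preceq M_b\preceq I$ and $M_b$ has rank at most $J$. For fixed $b$ and a standard Gaussian vector $G$,
$$\mathbb E\exp(\xi^\top M_b\xi/4)=\mathbb E\exp(G^\top M_b^{1/2}\xi/\sqrt2)\le\mathbb E\exp(G^\top M_bG/4)\le2^{J/2}.$$
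The mutual information between $\xi$ and $(X_i,T_i)_{i\le n}$ is at most the average Kullback–Leibler divergence from the law with $e=1/2$, which is at most $n\delta^2$. Apply the Donsker–Varadhan inequality, $\mathbb E_P\Phi\le\mathrm{KL}(P\|Q)+\log\mathbb E_Q\exp\Phi$, to the joint law of $\xi$ and the data and to the product of their marginals. It gives
$$\mathbb E\|\Pi_{\hat b}h\|^2\le(4n\delta^2+2J)L^{-k}.$$
This is at most $c_2/2$ for $L=\lceil C(J+n^{k/(2\beta+k)})^{1/k}\rceil$. The bias averaged over $\xi$ is then at least $cL^{-\alpha-\beta}$. □

### A.5 Using Outcomes

**Proof of Proposition 6.** For each unordered pair $W,W'\in\mathcal N$, let $[W,W']$ be an orthonormal basis of the sum of their row spaces. It has at most $2k$ rows, so the error in Proposition 4 is $\lesssim n^{-1/2}$. Let $\tilde\theta(W,W')$ be the median of that estimator over $\lceil C\log n\rceil$ disjoint blocks. By Chebyshev's inequality and a union bound, with probability at least $1-1/n$ all pairs satisfy
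$$|\tilde\theta(W,W')-\theta([W,W'])|\lesssim n^{-1/2}.$$

The hypothesis implies $\beta\ge1/2$, so (S2) holds. With (1), it gives $|\mathrm{Bias}([W_0,W'])|\le C\|u_{W_0}\|\le Cn^{-1/2}$ for every $W'$. Thus, on the same event, all the values $\tilde\theta(W_0,W')$ lie within some $\epsilon_n\lesssim n^{-1/2}$ of $\theta$.

Choose $\tilde W$ to minimise the diameter of $\{\tilde\theta(\tilde W,W'):W'\in\mathcal N\}$. This diameter is at most $2\epsilon_n$, and the set contains $\tilde\theta(\tilde W,W_0)$. Hence $|\tilde\theta(\tilde W,\tilde W)-\theta|\le3\epsilon_n$. Clip this estimate to $[-1,1]$ and form $\hat\tau$ as in the proof of Theorem 1. □

### A.6 Arbitrary Covariates

**Proof of Proposition 7.** Here $e$ and $T$ denote vectors in $\mathbb R^n$, and $\xi=T-e$.

*Step 1: selection.* For a partition $S$, let $H_{ij}=1/(|s|-1)$ if $i\ne j$ lie in the same stratum $s$, and $H_{ij}=0$ otherwise. The unpenalised criterion equals $T^\top(I-H)T$, and
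$$T^\top(I-H)T-|\xi|^2=e^\top(I-H)e+2\xi^\top(I-H)e-\xi^\top H\xi.$$
On stratum $s$, the matrix $I-H$ is $|s|/(|s|-1)$ times the centring projection. The first term thus lies in $[V(S),2V(S)]$, and $|(I-H)e|^2\le4V(S)$. Also, $H$ has zero diagonal, operator norm at most $1$, and $\|H\|_F^2\le2|S|$.

For independent centred variables bounded by one and a matrix with zero diagonal, the Hanson–Wright inequality (Rudelson and Vershynin, 2013) gives
$$|\xi^\top H\xi|\le C(\|H\|_F\sqrt x+\|H\|_{\rm op}x)$$
with probability at least $1-2\exp(-x)$. Combine this with Hoeffding's inequality and a union bound. With probability at least $1-C/n$, every $S\in\mathcal S$ satisfies
$$|2\xi^\top(I-H)e|\le V(S)/2+Cp,\qquad|\xi^\top H\xi|\le C_0\big(\sqrt{|S|p}+p\big).$$
The term $|\xi|^2$ does not depend on $S$. Comparing the penalised criteria at $\hat S$ and at any $S$ gives
$$\tfrac12V(\hat S)\le\tfrac52V(S)+2C_0\sqrt{|S|p}+Cp.\tag{S6}$$

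*Step 2: the mean error of a fixed partition.* Put $y_i=Y_i(0)$, and let $\bar y_s$ be the control mean in $s$. Then $\hat\tau-\mathrm{SATT}=\Xi(\hat S)/N_t$, where
$$\Xi(S)=\sum_{s\in S}\Xi_s,\qquad\Xi_s=\sum_{i\in s}T_iy_i-n_1(s)\bar y_s=\sum_{i\in s}y_i-|s|\,\bar y_s.$$
Fix a stratum of size $m$ and put $q_i=1-e_i$. With all indices in this stratum, $\mathbb E\bar y_s=\sum_i\pi_iy_i$, where
$$\pi_i=q_i\,\mathbb E\frac1{1+\sum_{j\ne i}(1-T_j)}=q_i\int_0^1\prod_{j\ne i}(1-q_jx)\,dx.$$
The sum $\sum_i\pi_i$ is the probability that the stratum contains a control. It lies in $[1-1/n,1]$ because $m\ge m_0$. Moreover,
$$|\pi_i-\pi_j|=|e_i-e_j|\int_0^1\prod_{l\ne i,j}(1-q_lx)\,dx\le\frac{|e_i-e_j|}{\eta(m-1)}.$$
Consequently,
$$|\mathbb E\,\Xi_s|\le\sum_i|1-m\pi_i|\le\frac mn+\sum_{i,j}|\pi_i-\pi_j|\le\frac mn+\frac4\eta\sum_i|e_i-\bar e_s|.$$
Summing over strata gives $|\mathbb E\,\Xi(S)|\le1+C\sqrt{nV(S)}$.

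*Step 3: fluctuations.* Put $\Sigma=\sum_{i\in s}(1-T_i)y_i$, so that $\Sigma=n_0(s)\bar y_s$. Since $\mathbb En_0(s)\ge\eta m$ and $|\bar y_s|\le1$,
$$m\left|\bar y_s-\frac{\mathbb E\Sigma}{\mathbb En_0(s)}\right|\le\frac{|\Sigma-\mathbb E\Sigma|+|n_0(s)-\mathbb En_0(s)|}\eta.$$
By Hoeffding's inequality, $\Xi_s-\mathbb E\,\Xi_s$ is therefore sub-Gaussian with variance proxy $Cm$. Different strata are independent. A union bound shows that, with probability at least $1-C/n$,
$$|\Xi(S)|\le C\sqrt{n(V(S)+p)}\qquad\text{for all }S\in\mathcal S.$$
Also $N_t\ge\eta n/2$ with probability at least $1-C/n$. Apply the last display to $\hat S$ and use (S6). On the exceptional events, $|\hat\tau-\mathrm{SATT}|\le2$. □

**Proof of Corollary 7.1.** We may assume $p\le n$. Take a space-filling curve $\Gamma$ from $[0,1]$ onto $[0,1]^k$ with $|\Gamma(z)-\Gamma(z')|\le C|z-z'|^{1/k}$, such as Hilbert's. For $b\in\mathcal B$, choose $z_i$ with $\Gamma(z_i)=b(x_i)$, and sort the units by $z_i$.

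For each integer $1\le J\le n/m_0$, form strata successively. Each takes the next $m_0$ units, together with every later unit whose $z_i$ is within $1/J$ of that of its first unit. When fewer than $m_0$ units remain, add them to the last stratum. This gives at most $J+1$ strata. Let $\mathcal S$ contain these partitions for all $(b,J)$, so that $\log(n|\mathcal S|)\le p$.

Consider the map $b$ in the statement. Let $\ell_s$ be the range of the $z_i$ in stratum $s$, before the final addition. Either $\ell_s\le1/J$, or the stratum then has exactly $m_0$ units. Since $\sum_s\ell_s\le1$, we have $\sum_s\ell_s^{2\beta/k}\le1+(J+1)^{1-2\beta/k}$. Using $m_0J\le n$,
$$V(S)\le C\Big(n\epsilon^2+nJ^{-2\beta/k}+m_0\sum_s\ell_s^{2\beta/k}+m_0\Big)\le C\big(n\epsilon^2+nJ^{-2\beta/k}+p\big).$$
Apply Proposition 7 with $J=\lfloor\min\{(n^2/p)^{k/(4\beta+k)},\,n/m_0\}\rfloor$. □
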